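# Self-Stressed Symmetric Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many edges a symmetric formation of $n$ agents in $\mathbb R^d$ needs when the control is the gradient of a sum of pairwise distance potentials, so that no common frame or communication is used. A generic formation needs $dn-O(1)$ edges. We determine the improved leading constant in two regimes. For a fixed point group $\Gamma$ acting freely, a $\Gamma$-symmetric graph on a symmetry-generic target needs $c(\Gamma)n-O(1)$ edges, where $c(\Gamma)=d-\frac12\min\{s,d-1\}$ and $s$ counts the independent involutions of $\Gamma$. Conversely, $c(\Gamma)n+o(n)$ edges suffice for every symmetry-generic target when $d\le3$, and for targets with a limiting density in every dimension. If instead the orbit sizes tend to infinity and the graph need not be symmetric, then $(\lfloor d/2\rfloor+\frac12+o(1))n$ edges suffice for every target, and this constant is best possible. All the frameworks constructed are super stable. On each, the classical gradient controller with shifted set-points reaches the target shape from almost every initial condition.

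## I. Introduction

A team of vehicles that holds a spatial pattern pays for every link it senses, so a basic design question is how few links will do. In the distance-based approach [1], each link acts as a spring between two agents, and the agents need not share a coordinate frame. The network of springs must be rigid. For a generic target in $\mathbb R^d$ this takes $dn-\binom{d+1}2$ edges, which is Maxwell's count [2].

Many formations of interest are symmetric, and hence not generic. As an example, take $n\ge6$ points in the plane that are symmetric about the origin, with no three on a line. Join them in a cycle in angular order, and join each point to its opposite. This framework has only $3n/2$ edges. We will see that it is rigid, and that a gradient controller on these edges assembles it from almost any initial condition.

Zelazo, Tanigawa and Schulze [3] proposed using symmetry to go below Maxwell's count. For a free action of a planar group $\Gamma$ whose vertex orbits induce connected subgraphs, they obtained local convergence with $(1+1/|\Gamma|)n$ edges. Their controller forces the symmetry through terms $\|p_u-\tau(\gamma)p_v\|^2$, which refer to a common frame and an agreed origin. Later protocols run on trees, using either symmetry terms of this kind [4] or internal phase variables that are communicated between neighbours [5]. Symmetry is also an imposed constraint in the recent theory of forced-symmetric global rigidity [6]. These works leave open how much symmetry saves when nothing enforces it except the distances themselves.

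In this paper the symmetry is enforced by a self-stress. We obtain the following results.

1. **One mirror or inversion.** Consider a planar target with $n\ge6$ agents, no three collinear, and a mirror or half-turn symmetry fixing no agent. The minimum number of edges, over all graphs, is exactly $3n/2$ (Corollary 1). In $\mathbb R^d$, a symmetry-generic target with a mirror or inversion and $n\ge4d-2$ needs at most $(d-\frac12)n-d(d-1)+2$ edges (Theorem 3).

2. **A fixed group.** For a free action and a symmetry-generic target, a symmetric graph needs $c(\Gamma)n-O(1)$ edges (Theorem 1). This is attained up to $o(n)$ for all such targets when $d\le 3$, and for targets with a limiting density when $d$ is arbitrary (Theorem 4). In 3-space, $c(\Gamma)$ is $3$, $5/2$ or $2$ according as $\Gamma$ has no, one or several involutions.

3. **Large groups.** If every orbit is large and the graph need not be symmetric, then $(\lfloor d/2\rfloor+\frac12+o(1))n$ edges suffice, with no genericity assumption. This is roughly half of Maxwell's count, and the constant is sharp (Theorem 5). For free actions with $d\le3$ the bound is $(\frac32+O(1/|\Gamma|))n$ (Corollary 2).

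In all cases the convergence is almost global and locally exponential (Theorem 2). We use more edges than [3]–[5], whose controllers lie outside the class considered here. We also design the graph, rather than taking it as given.

Our frameworks are super stable in the sense of Connelly [7], so their edge lengths determine them in every dimension. Sparse super stable frameworks were known on special point sets, including convex polygons [7], centrally symmetric convex polyhedra [8], [9], and highly symmetric tensegrities [10]. Alfakih [11] realized every $(d+1)$-connected graph as a universally rigid framework in general position, but there the points are chosen to suit the graph. For prescribed points, Kelly and Micheletti [12] attained the generic optima $2n-2$ and $3n-5$ for universal rigidity, and left the non-generic problem open. Oba and Tanigawa [13] showed that super stability characterizes universal rigidity for symmetry-generic tensegrities. Stress matrices have been used for formation control in [14]–[16].

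The paper is organised as follows. Section II reviews rigidity and formation control. Section III introduces symmetric targets and proves the lower bound. Section IV presents the controller and the constructions.

## II. Preliminaries from Geometric Rigidity and Formation Control

### A. Rigidity theory

Throughout, $d\ge2$. A *framework* $(\mathcal G,p)$ consists of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices and a map $p:\mathcal V\to\mathbb R^d$. It is *rigid* if every configuration near $p$ with the same edge lengths is congruent to $p$.

Real edge weights $\omega$ define a Laplacian $\Omega=\Omega(\omega)$ by $f^T\Omega f=\sum_{ij\in\mathcal E}\omega_{ij}(f_i-f_j)^2$. Vertex $i$ is *in equilibrium* if $\sum_j\omega_{ij}(p_i-p_j)=0$, and $\omega$ is a *self-stress* if every vertex is. A function $f\in\mathbb R^{\mathcal V}$ is *affine* if $f_i$ is an affine function of $p_i$. Equilibrium at $i$ means that $(\Omega f)_i=0$ for all affine $f$.

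**Definition 1.** A framework that affinely spans $\mathbb R^d$ is *super stable* if

(i) it has a self-stress with $\Omega\succeq0$ whose kernel consists exactly of the affine functions, and

(ii) no non-zero symmetric matrix $Q$ satisfies $(p_i-p_j)^TQ(p_i-p_j)=0$ for all $ij\in\mathcal E$.

Any configuration with the same edge lengths as a super stable framework is congruent to it [7]. We also need an elementary lower bound.

**Proposition 1.** *Let $1\le q\le d$ and $n>q$. If $(\mathcal G,p)$ is rigid and any $q+1$ of its points are affinely independent, then*
$$|\mathcal E|\ge\min\Big\{\tfrac{q+1}2\,n,\ qn-\tbinom{q+1}2\Big\}.$$

*Proof.* Let vertex $i$ have degree $k\le q$. If $k<\min\{q,n-1\}$, then $i$ and some non-neighbour both lie off the affine hull of the neighbours of $i$. Rotating $i$ about this hull changes their distance, contradicting rigidity. So $k\ge\min\{q,n-1\}$.

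The edge vectors at $i$ are linearly independent. By the implicit function theorem, $i$ can follow any small displacement of the other vertices while keeping its edge lengths. Hence deleting $i$ preserves rigidity.

Delete such vertices for as long as possible. If none remains, we have removed at least $\sum_{j=1}^n\min\{q,j-1\}=qn-\binom{q+1}2$ edges. Otherwise the remaining graph has minimum degree at least $q+1$, and each deletion removed $q\ge(q+1)/2$ edges. ∎

### B. Formation control

The agents are integrators, $\dot p_i=u_i$. Let $p^\star$ be the target, let $\mathcal F$ be the set of configurations congruent to it, and put $\mathbf d_{ij}=\|p_i^\star-p_j^\star\|$. A *distance potential* on $\mathcal G$ is a function
$$F(p)=\sum_{ij\in\mathcal E}F_{ij}(\|p_i-p_j\|^2)$$
with smooth $F_{ij}$. Each agent can implement $u=-\nabla F$ from the relative positions of its neighbours, measured in its own frame.

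**Proposition 2.** *If all trajectories of $\dot p=-\nabla F$ that start near $p^\star$ approach $\mathcal F$, then $(\mathcal G,p^\star)$ is rigid.*

*Proof.* Let $q$ be near $p^\star$ and have the same edge lengths. Along the trajectory from $q$, the value of $F$ starts at $F(p^\star)$, does not increase, and tends to $F(p^\star)$. So $q$ is an equilibrium, and therefore lies in the closed set $\mathcal F$. ∎

## III. Symmetry in Graphs and Frameworks

### A. Symmetric targets

We name each agent by its target position. Thus a *target* is a finite set $\mathcal V\subset\mathbb R^d$ that affinely spans $\mathbb R^d$, and $p^\star$ is the inclusion map. We write $\hat x=(1,x)\in\mathbb R^{d+1}$.

Let $\Gamma$ be a finite subgroup of $O(d)$ with $\Gamma\mathcal V=\mathcal V$. It acts on $\hat x$ through the last $d$ coordinates. A graph on $\mathcal V$ is *$\Gamma$-symmetric* if $\Gamma$ preserves its edge set. Except in Theorem 5, we make the following assumption.

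**Assumption 1.** The group $\Gamma$ acts freely on $\mathcal V$. Thus $n=m|\Gamma|$, where $m$ is the number of orbits.

The target is *$\Gamma$-generic* if the coordinates of a set of orbit representatives are algebraically independent over the field generated by the matrix entries of $\Gamma$.

**Definition 2.** An *involution* is an element of order two. Put
$$s(\Gamma)=\max_{x\in\mathbb R^d}\dim\operatorname{span}\{x-\gamma x:\gamma\in\Gamma\text{ an involution}\},\qquad c(\Gamma)=d-\tfrac12\min\{s(\Gamma),d-1\}.$$

**Example 1.** In the plane, $c(\Gamma)=3/2$ if $|\Gamma|$ is even, and $c(\Gamma)=2$ otherwise. For distinct involutions $\gamma,\gamma'$, the orthogonal projections $(I-\gamma)/2$ and $(I-\gamma')/2$ have distinct non-zero ranges, so they send a generic vector to independent vectors. In 3-space, therefore, $c(\Gamma)$ is $3$, $5/2$ or $2$ according as $\Gamma$ has no, one or several involutions.

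### B. The orbit rigidity matrix

Symmetric configurations are parametrized by the $dm$ coordinates of the representatives. The Jacobian of the squared edge lengths in these coordinates, with one row for each edge orbit, is twice the *orbit rigidity matrix* [17].

**Theorem 1.** *If the target is $\Gamma$-generic, $\mathcal G$ is $\Gamma$-symmetric and $(\mathcal G,p^\star)$ is rigid, then*
$$|\mathcal E|\ge c(\Gamma)n-\tbinom{d+1}2|\Gamma|.$$

*Proof.* By genericity, the Jacobian has constant rank $\rho$ near $p^\star$. The nearby symmetric configurations with the same edge lengths form a manifold of dimension $dm-\rho$. By rigidity it lies in $\mathcal F$, so $\rho\ge dm-\binom{d+1}2$.

An edge orbit has size $|\Gamma|$, unless it contains an edge $\{x,\gamma x\}$ with $x$ a representative and $\gamma$ an involution. In that case it has size $|\Gamma|/2$, and its row is a multiple of $x-\gamma x$ in the columns of $x$. Let there be $f$ orbits of the first kind and $h$ of the second. Then $f+h\ge\rho$ and $f+s(\Gamma)m\ge\rho$. Since $\mathcal G$ is connected, also $f\ge m-1$. Hence
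$$|\mathcal E|=\tfrac{|\Gamma|}2\big(f+(f+h)\big)\ge\tfrac{|\Gamma|}2\Big(\max\{d-s(\Gamma),1\}\,m+dm-2\tbinom{d+1}2\Big),$$
which is the stated bound. ∎

This argument considers only symmetric motions. The work ahead is to exclude all other motions at negligible extra cost.

## IV. Self-Stressed Symmetric Formation Control

**Problem 1.** Given a symmetric target, find a graph with as few edges as possible, and a distance potential on it, such that

(i) $\mathcal F$ is locally exponentially stable for $\dot p=-\nabla F$, and

(ii) almost every trajectory converges to a point of $\mathcal F$.

By Proposition 2, the bounds in Proposition 1 and Theorem 1 apply to Problem 1 under their stated hypotheses.

### A. Stress potentials and formation stabilization

We use the controller of [1], with each squared set-point shifted by a multiple of a self-stress:
$$u_i=\sum_{j:\,ij\in\mathcal E}\big(\|p_i-p_j\|^2-\mathbf d_{ij}^2+\kappa\omega_{ij}\big)(p_j-p_i).\tag{1}$$
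Stress terms are combined with distance terms in a similar spirit in [14], [15]. The saddle argument below is familiar from low-rank semidefinite optimization [18].

**Theorem 2.** *Let $(\mathcal G,p^\star)$ be super stable with self-stress $\omega$. Choose $\kappa>0$ so large that $\kappa\Omega(\omega)-\Omega(\mathbf d^2)$ is positive definite on the range of $\Omega(\omega)$. Then (1) satisfies (i) and (ii) of Problem 1.*

*Proof.* Put $\sigma_{ij}=\|p_i-p_j\|^2-\mathbf d_{ij}^2$ and $S=\Omega(\sigma+\kappa\omega)$. Let $P$ be the $n\times d$ matrix of positions. The closed loop is $\dot P=-SP$, the gradient flow of $F=\frac14\|\sigma+\kappa\omega\|^2$. The Hessian of $F$ is the form
$$u\mapsto\sum_{ij\in\mathcal E}\Big(2\langle p_i-p_j,u_i-u_j\rangle^2+(\sigma_{ij}+\kappa\omega_{ij})\|u_i-u_j\|^2\Big).\tag{2}$$

The points of $\mathcal F$ are equilibria, and at them (2) is positive semidefinite. By Definition 1(i), a vector in its kernel has the form $u_i=Ap_i+b$. By Definition 1(ii), $A$ is skew-symmetric. So the kernel is the tangent space of $\mathcal F$, which proves (i).

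Now let $p$ be any equilibrium. Since $\omega$ is a self-stress, $\omega^T\mathbf d^2=0$, and hence $\omega^T\sigma=\operatorname{tr}P^T\Omega(\omega)P\ge0$. If $S\succeq0$, then
$$0\le\operatorname{tr}P^{\star T}SP^\star-\operatorname{tr}P^TSP=-\|\sigma\|^2-\kappa\,\omega^T\sigma .$$
Thus $\sigma=0$ and $p\in\mathcal F$.

At an equilibrium outside $\mathcal F$ there is therefore an $f$ with $f^TSf<0$. Since $\sigma_{ij}\ge-\mathbf d_{ij}^2$, the choice of $\kappa$ gives $S$ at least $n-d-1$ positive eigenvalues. So $\dim\ker S\le d$. This kernel contains $\mathbf 1$ and the columns of $P$, so $p$ lies in a hyperplane. If $v$ is a normal of that hyperplane, then $u_i=f_iv$ makes (2) negative. Every equilibrium outside $\mathcal F$ is thus a strict saddle.

The centroid is constant, $\mathcal G$ is connected and $F$ does not increase, so trajectories are bounded. Bounded trajectories of an analytic gradient flow converge to equilibria [19]. By the centre-stable manifold theorem [20, Theorem III.7], each strict saddle has a neighbourhood such that the trajectories remaining in it lie in a submanifold of positive codimension. Countably many such neighbourhoods cover the saddles, and the time-one map is a local diffeomorphism. Hence the initial conditions converging to saddles form a null set. ∎

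It remains to construct sparse super stable frameworks.

### B. Mirrors and inversions

The first lemma is a form of the fan construction of [12], in any dimension.

**Lemma 1.** *Let $m>q\ge2$, and let any $q$ of the vectors $a_1,\dots,a_m\in\mathbb R^q$ be linearly independent. Let $H$ be a graph on $\{1,\dots,m\}$ consisting of $q-2$ hubs, adjacent to all vertices, and a cycle on the other vertices. It has $(q-1)m-\binom q2+1$ edges. For a suitable order of the cycle there is an $m\times m$ matrix $M\succeq0$ such that*

- *$\ker M=\{(\langle v,a_i\rangle)_i:v\in\mathbb R^q\}$;*
- *the off-diagonal support of $M$ lies in $H$ and contains every edge at a cycle vertex.*

*Proof.* Choose a basis in which the hubs are the last $q-2$ unit vectors and the other vectors are $a_i=r_i(1,t_i,b_i)$, with $r_i\neq0$ and $b_i\in\mathbb R^{q-2}$. The $t_i$ are distinct. Number them so that $t_1<\dots<t_k$, where $k=m-q+2\ge3$.

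For $f\in\mathbb R^m$, let $f_{\rm hub}$ be its restriction to the hubs, and put $g_i=f_i/r_i-\langle b_i,f_{\rm hub}\rangle$. Define
$$f^TMf=\sum_{i=1}^{k-1}\frac{(g_{i+1}-g_i)^2}{t_{i+1}-t_i}-\frac{(g_k-g_1)^2}{t_k-t_1}.$$
By Cauchy–Schwarz this is non-negative. It vanishes exactly when $g_i$ is affine in $t_i$, that is, when $f_i$ is linear in $a_i$.

The off-diagonal support lies in $H$. The row of a cycle vertex is a non-zero linear dependence among the $a_j$. It therefore has at least $q+1$ non-zero entries, and only $q+1$ positions are available. ∎

Let $\Gamma=\{I,\gamma\}$, and list the agents as $x_1,\dots,x_m,\gamma x_1,\dots,\gamma x_m$. Two symmetric $m\times m$ matrices $\Omega_\pm$ define
$$\Omega=\frac12\begin{bmatrix}\Omega_++\Omega_-&\Omega_+-\Omega_-\\ \Omega_+-\Omega_-&\Omega_++\Omega_-\end{bmatrix},\tag{3}$$
which acts as $\Omega_+$ on even functions and as $\Omega_-$ on odd ones.

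If $\gamma$ is a reflection in a hyperplane or the inversion $-I$, then its eigenspaces on $\mathbb R^{d+1}$ have dimensions $d$ and $1$. Write $\hat x_i=(a_i,h_i)$ accordingly. Assumption 1 gives $h_i\ne0$. That these two groups can be treated together is known from [21].

**Theorem 3.** *Let $\Gamma$ be generated by a reflection or by $-I$, and let $n\ge4d-2$. Suppose that any $d$ of the $a_i$ are linearly independent, as holds for $\Gamma$-generic targets. Then the target carries a $\Gamma$-symmetric super stable framework with at most*
$$(d-\tfrac12)n-d(d-1)+2$$
*edges.*

*Proof.* Take $M$ from Lemma 1 with $q=d$, and define $N$ by
$$f^TNf=\sum_{i<j}|M_{ij}h_ih_j|\,(f_i/h_i-f_j/h_j)^2 .$$
The support of $M$ is connected, so $N\succeq0$ has kernel spanned by $h$. Moreover, $N_{ij}=\pm M_{ij}$ for $i\ne j$.

In (3), use $M$ for the parity of the coordinates $a$, and $N$ for the parity of $h$. Then $\Omega\succeq0$, and its kernel consists of the affine functions. For $i\neq j$, at least one of $M_{ij}+N_{ij}$ and $M_{ij}-N_{ij}$ vanishes. So each edge of $H$ contributes at most two edges to the support of $\Omega$. Let $\mathcal G$ be this support together with the $m$ edges $\{x_i,\gamma x_i\}$. Then
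$$|\mathcal E|\le2\Big((d-1)m-\tbinom d2+1\Big)+m,$$
which is the stated count.

To verify Definition 1(ii) we use an argument from [22]. Let $Q$ vanish on the edge vectors, and put $f(x)=x^TQx$. On each edge, $f(y)-f(x)=2x^TQ(y-x)$. Equilibrium then gives $\Omega f=0$, so $f$ agrees on $\mathcal V$ with an affine function $\ell$.

The quadratic polynomial $f-\ell$ vanishes on the line through each edge. Its gradient therefore vanishes at every agent whose edge vectors span $\mathbb R^d$. This includes each agent $x$ lying over a cycle vertex. Indeed, $\hat x$ and $\gamma\hat x$ span a space containing the $h$-axis, and the $a$-parts of the other $d$ neighbours are independent.

There are $m-d+2\ge d$ cycle vertices, so these agents affinely span $\mathbb R^d$. The gradient is an affine map, so it vanishes identically, and $Q=0$. ∎

**Corollary 1.** *Consider a planar target with $n\ge6$, no three points collinear, and a mirror or half-turn symmetry fixing no agent. The minimum number of edges in Problem 1, over all graphs, is exactly $3n/2$.*

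*Proof.* Two dependent vectors $a_i$ would give four collinear agents. So Theorems 2 and 3 apply. Propositions 1 and 2, with $q=2$, give the lower bound. ∎

**Example 2.** For a half-turn, Theorem 3 produces the framework described in the introduction. With the agents in angular order, the cycle has weights $1/\det(x_i,x_{i+1})$, and the diameters balance the remaining radial forces. The polygon need not be convex.

### C. Suspensions

The next notion lets us build a self-stress in pieces and neglect a small fraction of the agents.

**Definition 3.** A *suspension* of $U\subset\mathcal V$ is a weighted graph on points of $\mathcal V$ such that every vertex of $U$ is in equilibrium and the principal submatrix $\Omega_U$ of its Laplacian is positive definite.

Edges that miss $U$ may be discarded. A vertex-disjoint union of suspensions is a suspension, and so is the image of a suspension under an affine map that is injective on its vertices. A super stable framework on part of the target suspends all its vertices outside an affine basis.

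**Lemma 2.** *A suspension of $U$ extends to a super stable framework on the target by adding at most $(d+1)|\mathcal V\setminus U|$ edges and changing the weights. If its graph is $\Gamma$-symmetric, a $\Gamma$-symmetric extension needs at most $|\Gamma|$ times as many new edges.*

*Proof.* Let $W=\mathcal V\setminus U$, and let $\Omega$ be the Laplacian of the suspension. An affine function $\ell$ that vanishes on $W$ satisfies $\Omega_U\ell|_U=0$, so it is zero. Hence $W$ contains an affine basis $W_0$. Join each vertex of $W_0$ to all other vertices of $W$.

For $f\in\mathbb R^{\mathcal V}$, let $\ell_f$ be the affine function that agrees with $f$ on $W_0$. Consider the quadratic form
$$f\mapsto(f-\ell_f)^T\Omega(f-\ell_f)+K\sum_{w\in W}(f-\ell_f)_w^2 .$$
It vanishes on affine functions. Since $\Omega_U\succ0$, for large $K$ it is positive on all other functions.

The vector $\Omega\ell_f$ vanishes on $U$, and $\ell_f$ depends only on $f|_{W_0}$. So the only new cross terms lie on the added edges, and the form is the Laplacian of a self-stress as in Definition 1(i). The simplex on $W_0$ gives Definition 1(ii).

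For the last claim, add all images of the new edges and average the self-stress over $\Gamma$. ∎

One source of suspensions is a nearly straight chain under tension, held in place by weak stays.

**Lemma 3.** *Fix $L$ and a $D$-dimensional affine space. Consider a sequence of instances, each consisting of points $x_0,\dots,x_{L+1}$ and $q_{t,l}$ of this space, where $1\le t\le L$ and $1\le l<D$. Assume that*

- *all these points converge;*
- *$x_{t+1}\ne x_t$, and the unit vectors $u_t$ along $x_{t+1}-x_t$ converge to a common vector $v$;*
- *for each $t$, the limits of the vectors $q_{t,l}-x_t$, together with $v$, are linearly independent.*

*Then eventually there are weights $\omega_t$ on the chain edges $x_tx_{t+1}$ and $\omega_{t,l}$ on the stays $x_tq_{t,l}$ that put $x_1,\dots,x_L$ in equilibrium and satisfy*
$$\sum_{t=0}^L\omega_t(f_{t+1}-f_t)^2>2\sum_{t,l}|\omega_{t,l}|f_t^2\tag{4}$$
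*for all non-zero $f$ with $f_0=f_{L+1}=0$.*

*Proof.* Put $T_t=\omega_t\|x_{t+1}-x_t\|$. Equilibrium at $x_t$ reads
$$T_tu_t+\sum_l\omega_{t,l}(q_{t,l}-x_t)=T_{t-1}u_{t-1}.$$
Start with $T_0=1$ and solve successively. Each system has an invertible limit, so $T_t\to1$ and $\omega_{t,l}\to0$. The $\omega_t$ are thus bounded below by a positive constant, and (4) follows. ∎

Suppose that a weighted graph contains disjoint congruent copies of this chain. Suppose also that each interior vertex of a copy has exactly the corresponding edges and weights. Then these interior vertices are suspended, even if stays join different copies. This follows from (4) and $(f_i-f_j)^2\le2f_i^2+2f_j^2$.

### D. Formations with a fixed symmetry group

A sequence of targets with $n\to\infty$ is *spread* if, after rescaling each target, the uniform measures on them converge weakly to a probability measure with a density. For instance, this holds almost surely if the orbit representatives are sampled independently from any density.

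**Theorem 4.** *Fix a finite group $\Gamma\subset O(d)$. The following targets carry $\Gamma$-symmetric super stable frameworks with at most $c(\Gamma)n+o(n)$ edges:*

*(a) the targets of any spread sequence, in any dimension;*

*(b) all $\Gamma$-generic targets, if $d\in\{2,3\}$.*

*In (b) the error term depends only on $\Gamma$ and $n$, and it is $O(1)$ if $d=2$.*

For generic targets this matches Theorem 1. The lower bound obtained from symmetric motions alone is therefore asymptotically exact, even when almost global convergence is required.

Call a $\Gamma$-invariant suspension of $L$ orbits an *$L$-cell* if it has at most $|\Gamma|(c(\Gamma)L+2)$ edges and meets at most $L+d+1$ orbits in all. It suffices to show, for each fixed $L$, that a maximal family of disjoint $L$-cells misses only $o(m)$ orbits. Lemma 2 then gives $(c(\Gamma)+O(1/L)+o(1))n$ edges, and $L$ is arbitrary.

*Proof of Theorem 4(a).* Suppose that, along a subsequence, the missed agents form a proportion of the target that is bounded away from zero. Along a further subsequence, their counting measures divided by $n$ converge weakly to a non-zero measure with a density. Its support $Z$ has positive Lebesgue measure, and each point of $Z$ is a limit of missed agents.

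Let $a=\min\{s(\Gamma),d-1\}$. Choose involutions $\gamma_1,\dots,\gamma_a$ for which the vectors $\gamma_lx-x$ are independent outside a null set. Since $Z$ is not null, we can then choose $h_{a+1},\dots,h_{d-1}\in Z$ in distinct orbits, and a unit vector $v$, so that the polynomial
$$\Delta(x)=\det[\,\gamma_1x-x,\dots,\gamma_ax-x,\ h_{a+1}-x,\dots,h_{d-1}-x,\ v\,]$$
is not identically zero. By Fubini's theorem, some line parallel to $v$ contains infinitely many points of $Z\cap\{\Delta\ne0\}$. Choose $x_0,\dots,x_{L+1}$ among them, in order along $v$, in orbits distinct from each other and from those of the $h_l$.

Approximate all these points by missed agents. Apply Lemma 3 with stays from $x_t$ to $\gamma_lx_t$ for $l\le a$ and to $h_l$ for $l>a$, and take all images under $\Gamma$. The edge $\{gx_t,g\gamma_lx_t\}$ is a stay for both of its ends, with the same weight. We obtain a suspension with
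$$|\Gamma|\big(L+1+L(\tfrac a2+d-1-a)\big)=|\Gamma|(c(\Gamma)L+1)$$
edges. This is an $L$-cell on missed agents, contradicting maximality. ∎

In part (b) the agents may cluster at widely different scales, so we need other constructions. We may work with a subgroup $\Gamma'$. If $X$ consists of points in distinct $\Gamma$-orbits, then a $\Gamma'$-invariant suspension on $\Gamma'X$ has one disjoint translate for each coset. Together these form a $\Gamma$-invariant suspension with the same number of edges per agent.

*Proof of Theorem 4(b).* If $|\Gamma|$ is odd, let $\Gamma'$ be trivial, and apply Lemma 1 with $q=d+1$ to the vectors $\hat x_i$ of all the representatives. If $c(\Gamma)=d-\frac12$ and $\Gamma$ contains a reflection or $-I$, apply Theorem 3 to the subgroup it generates. In both cases we suspend all but at most $d+1$ orbits with $c(\Gamma)n+O(1)$ edges, and Lemma 2 finishes the proof. This covers $d=2$.

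Next let $d=3$, and let the only involution be a half-turn $(z,y^1,y^2)\mapsto(z,-y^1,-y^2)$. Choose representatives with $y^1>0$. By the Erdős–Szekeres theorem, any $(L+2)^2$ of them contain $x_0,\dots,x_{L+1}$ along which $z$ and $\theta=y^2/y^1$ are both strictly monotone. Define
$$f^T\Omega_+f=\sum_{t=0}^L\frac{(f_{t+1}-f_t)^2}{|z_{t+1}-z_t|},\qquad f^T\Omega_-f=\sum_{t=0}^L\frac{(f_{t+1}/y^1_{t+1}-f_t/y^1_t)^2}{|\theta_{t+1}-\theta_t|}.$$
Rows $1,\dots,L$ of $\Omega_+$ annihilate $1$ and $z$, and those of $\Omega_-$ annihilate $y^1$ and $y^2$. Both principal submatrices on $1,\dots,L$ are positive definite. So (3) suspends $2L$ agents with at most $4(L+1)+L$ edges, and its translates form an $L$-cell.

Finally, if $\Gamma$ has several involutions, Lemma 5 below shows that any sufficiently large set of orbits contains an $L$-cell. In these last two cases a maximal family of cells misses a number of orbits bounded in terms of $L$ and $\Gamma$. ∎

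### E. Spatial groups with several involutions

Two distinct involutions in $O(3)$ generate a dihedral group. So $\Gamma$ has a subgroup $\Gamma'$ of one of the following types, and for each type we fix a list of *gauges*. These are functions that are positive at generic points.

- $\Gamma'$ is a Klein four-group, diagonal in coordinates $x^1,x^2,x^3$. Put $x^0=1$. The gauges are $|x^0|,\dots,|x^3|$.
- $\Gamma'$ is dihedral of order $2k$, with $k\ge3$ odd. In coordinates $(z,y)\in\mathbb R\times\mathbb C$, its involutions are $(z,y)\mapsto(\chi z,\zeta\bar y)$, where $\zeta^k=1$ and the sign $\chi$ is fixed. The gauges are $1$, $|z|$ and $|y|$.

For a triple $(x_-,x,x_+)$, weights $\omega_\pm>0$ and a gauge $\phi$, write
$$\lambda_\phi=\frac{\omega_-\phi(x_-)+\omega_+\phi(x_+)}{\phi(x)}.$$
The triple is *$\delta$-good* if there are $\omega_\pm>0$, a gauge $\phi$, distinct involutions $\gamma,\gamma'\in\Gamma'$ and an element $B=\mu-\alpha\gamma-\beta\gamma'$ of the real group algebra such that
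$$B\hat x=\omega_-\hat x_-+\omega_+\hat x_+\qquad\text{and}\qquad B\succeq(1-\delta)\lambda_\phi\tag{5}$$
in the regular representation.

The first coordinate of the equation gives $\mu-\alpha-\beta=\lambda_1=\omega_-+\omega_+$. The other coordinates then say that $x$ is in equilibrium with weights $\omega_-,\omega_+,\alpha,\beta$ on its edges to $x_-,x_+,\gamma x,\gamma'x$.

**Lemma 4.** *For every $\delta\in(0,1)$, every sufficiently long sequence of points from distinct orbits of a $\Gamma$-generic target has a $\delta$-good subsequence $(x_-,x,x_+)$. The required length depends only on $\delta$ and $\Gamma'$.*

*Proof.* **The Klein group.** By Ramsey's theorem, there is a triple on which each coordinate has constant sign and each ratio $x^a/x^b$ with $a\ne b$ is strictly monotone. The numbers $\rho_a^+=x_+^a/x^a$ are then ordered oppositely to the numbers $\rho_a^-=x^a_-/x^a$.

The equation in (5) requires $B$ to take the value $\lambda_{(a)}=\omega_-\rho_a^-+\omega_+\rho_a^+$ on the character of the coordinate $x^a$. An element of the group algebra is freely determined by its four character values. It omits one of the three involutions exactly when these values split into two pairs with equal sums.

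Suppose the four coordinates have distinct characters. Relabel them so that $\rho_0^+<\dots<\rho_3^+$. Then $\rho_0^\pm+\rho_1^\pm-\rho_2^\pm-\rho_3^\pm$ has opposite signs for $+$ and $-$. So some $\omega_\pm>0$ give $\lambda_{(0)}+\lambda_{(1)}=\lambda_{(2)}+\lambda_{(3)}$.

Otherwise, as $\Gamma'$ acts faithfully, exactly two coordinates share a character. Choose $\omega_\pm>0$ so that their values agree. This prescribes three values $\lambda\ge\lambda'\ge\lambda''$. Assign $\lambda+\lambda'-\lambda''$ to the fourth character.

In both cases the least value of $B$ is some $\lambda_{(a)}$, so (5) holds.

**The dihedral groups.** We first record a fact about eigenvalues. In any orthogonal representation,
$$(\alpha\gamma+\beta\gamma')^2=\alpha^2+\beta^2+\alpha\beta(\gamma\gamma'+\gamma'\gamma).$$
So the eigenvalues of $B$ have the form $\mu\pm|\alpha+\beta\zeta|$ with $\zeta^k=1$. Call $\gamma,\gamma'$ a *wide pair* if their roots of unity are $(k-1)/2$ steps apart. If the pair is wide and $\alpha\beta\le0$, then $|\alpha+\beta\zeta|$ is largest for the ratio of these two roots. Hence:

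$(*)$ For a wide pair with $\alpha\beta\le0$, the least eigenvalue of $B$ is attained on the $y$-plane.

Suppose there are arbitrarily long sequences with no $\delta$-good triple. Let $\Theta$ map ordered pairs of points to a compact metric space. By Ramsey's theorem, we can select triples from these sequences so that $\Theta(x_-,x)$, $\Theta(x,x_+)$ and $\Theta(x_-,x_+)$ converge to a common limit. We let $\Theta(x,x')$ record

- the signs of $z$, $z'$ and $z'-z$;
- the unit complex numbers $y/|y|$ and $y'/|y'|$;
- the ratios $\phi(x')\psi(x)/(\phi(x)\psi(x'))\in[0,\infty]$, for all gauges $\phi,\psi$;
- the direction of the vector $w(x,x')$ defined in Case 2.

Then $z$ is monotone and of constant sign on each triple, and $\arg(y_\pm/y)\to0$. The ratios are multiplicative along a triple, so each has limit $0$, $1$ or $\infty$. The numbers $\xi=\zeta\bar y/y$ form a regular $k$-gon on the unit circle, and this polygon converges. Its vertices correspond to the involutions, and we write $\xi,\xi'$ for those of $\gamma,\gamma'$.

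Write $\lambda_z$ and $\lambda_y$ for the values of $\lambda_\phi$ at $\phi=|z|$ and $\phi=|y|$. The equation in (5) implies $By=(1+o(1))\lambda_yy$. Thus $B$ has an eigenvalue $(1+o(1))\lambda_y$ on the $y$-plane. We show that the selected triples are eventually $\delta$-good, which is a contradiction.

*Case 1: $\chi=1$.* Take $\omega_\pm=1/|z_\pm-z|$ and $\mu=\lambda_1+\alpha+\beta$. This satisfies the equation in the coordinates $1$ and $z$. The remaining equation has the form
$$\alpha(1-\xi)+\beta(1-\xi')=(1+o(1))\lambda_y-\lambda_1,\tag{6}$$
where the right side does not depend on the pair. Pass to a subsequence on which $\lambda_y/\lambda_1\to\rho\in[0,\infty]$.

If $\rho=1$, choose $\xi,\xi'$ with limits different from $1$. Then $1-\xi$ and $1-\xi'$ have independent limits, so $\alpha,\beta=o(\lambda_1)$. Hence $B\succeq(1-o(1))\lambda_1$.

If $\rho>1$, choose $\xi,\xi'$ with limits in the open upper and lower half-planes. The argument of the right side of (6) tends to $0$, so $\alpha,\beta>0$. Hence $B=\lambda_1+\alpha(1-\gamma)+\beta(1-\gamma')\succeq\lambda_1$.

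If $\rho<1$, number the vertices $\xi_1,\dots,\xi_k$ around the circle, starting just after the point $1$. The vectors $1-\xi_j$ lie in the open right half-plane, in angular order. With $h=(k+1)/2$, the pairs $(\xi_1,\xi_h)$ and $(\xi_h,\xi_k)$ are wide, and the corresponding open cones are disjoint. So one of the two pairs solves (6) with $\alpha\beta\le0$.

On the $y$-plane, $1-\gamma$ and $1-\gamma'$ are positive semidefinite of rank one. So $B$ has an eigenvalue at least $\lambda_1$ there. The eigenvalue $(1+o(1))\lambda_y$ is therefore the smaller of the two, and $(*)$ gives $B\succeq(1-o(1))\lambda_y$.

*Case 2: $\chi=-1$.* Define a real-linear map and a vector by
$$\Psi(a,b,e)=\Big(\frac{b-a}2,\ \frac{a+b}2-e\Big)\in\mathbb R\times\mathbb C,\qquad w(x,x')=\Psi(1,z'/z,y'/y).$$
The kernel of $\Psi$ is spanned by $(1,1,1)$. Put $w_\pm=w(x,x_\pm)$. The equation in (5) is equivalent to $\mu=(\lambda_1+\lambda_z)/2$ together with
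$$\alpha(1,\xi)+\beta(1,\xi')=\omega_-w_-+\omega_+w_+ .\tag{7}$$
In particular, $\mu+\alpha+\beta=\lambda_z$. Call two gauges equivalent if their recorded ratio tends to $1$.

*(2a) There are one or two equivalence classes.* Then the directions of $w_+$ and $w_-$ have opposite limits. With one class, this follows from $w(x',x)=-w(x,x')+o(\|w(x,x')\|)$. With two classes, the vectors $(1,z_\pm/z,y_\pm/y)$, divided by their largest moduli, tend to the indicator vectors of the two classes. The images of these under $\Psi$ are non-zero and opposite. In either case one of $w_\pm$ is bounded.

Any three of the limiting vectors $(1,\xi)$ are independent. So we can choose a pair whose limiting plane does not contain the limiting direction of $w_+$. Let $\ell$ be a unit linear form vanishing on $(1,\xi)$ and $(1,\xi')$, and put $\omega_\pm=1/|\ell(w_\pm)|$. The right side of (7) lies in $\ker\ell$ and tends to zero, while $\lambda_1$ is bounded away from zero. Hence $\alpha,\beta=o(\lambda_1)$ and $B\succeq(1-o(1))\lambda_1$.

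If there are three classes, then the directions of $w_\pm$ tend to those of two different vectors among $(-1,1)$, $(1,1)$ and $(0,-1)$. This leaves two subcases.

*(2b) One of the two vectors is $(0,-1)$.* Write the other as $(\epsilon,1)$, with $\epsilon=\pm1$. Choose $\xi,\xi'$ with limits in the open upper and lower half-planes. The limiting chord meets the real axis at some $\rho\in(-1,1)$, and
$$\epsilon(1,\rho)=(\epsilon,1)+(1-\epsilon\rho)(0,-1).$$
The four limiting vectors span $\mathbb R\times\mathbb C$, so this gives their unique linear relation, and its signs persist under perturbation. Thus (7) eventually has a solution with $\omega_\pm>0$ and $\alpha\beta>0$. Then $B\succeq\mu-|\alpha+\beta|$, which equals $\lambda_1$ or $\lambda_z$.

*(2c) The two vectors are $(1,1)$ and $(-1,1)$.* After exchanging $x_+$ and $x_-$ if necessary,
$$z_+/z\gg|y_+/y|\gg1,\qquad z_-/z\ll|y_-/y|\ll1 .$$
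Up to positive factors, $w_\pm=(\pm1,\eta_\pm)$, where
$$\eta_+=1-2\,\frac{y_+/y-1}{z_+/z-1},\qquad\eta_-=1-2\,\frac{y_-/y-z_-/z}{1-z_-/z}.$$
Both fractions tend to zero in modulus and in argument, so eventually $|\eta_\pm|<1$. Hence $w_+$ and $-w_-$ lie in the open convex cone $\mathcal C=\{(a,e):|e|<a\}$.

Let $\ell$ be a non-zero linear form vanishing on the independent vectors $w_\pm$. One of the closed half-planes $\pm\ell(1,\xi)\ge0$ contains $(k+1)/2$ consecutive vertices of the polygon, and hence a wide pair. For this pair there is a non-zero vector $\alpha(1,\xi)+\beta(1,\xi')\in\ker\ell$ with $\alpha\beta\le0$.

Since $|\alpha\xi+\beta\xi'|\ge|\alpha+\beta|$, this vector lies in neither $\mathcal C$ nor $-\mathcal C$. Its coefficients $\omega_\pm$ in (7) are therefore non-zero and of the same sign, and we may take them positive.

Now $\lambda_y=o(\lambda_1+\lambda_z)=o(\mu)$, and the two eigenvalues of $B$ on the $y$-plane have mean $\mu$. So $(1+o(1))\lambda_y$ is the smaller one, and $(*)$ gives $B\succeq(1-o(1))\lambda_y$. ∎

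**Lemma 5.** *Let $\Gamma\subset O(3)$ have at least two involutions. For each $L$ there is an $N$ such that any $N$ orbits of a $\Gamma$-generic target contain an $L$-cell.*

*Proof.* Let $\delta=1/(4L^2)$, and order the representatives. For each $\delta$-good triple fix data as in (5). Colour the triple by its gauge and by whether $\omega_+\phi(x_+)\ge\omega_-\phi(x_-)$. Give all other triples one further colour.

By Ramsey's theorem and Lemma 4, there are $x_0,\dots,x_{L+1}$ whose triples are all good and of one colour. Rescale the data $B_t$ of consecutive triples so that they agree on the weight $\omega_t$ of $x_tx_{t+1}$. The numbers $C_t=\omega_t\phi(x_t)\phi(x_{t+1})$ are then monotone.

Take the images under $\Gamma'$ of the chain edges and of the two involution edges at each of $x_1,\dots,x_L$. There are $|\Gamma'|(2L+1)$ edges, and the interior vertices are in equilibrium.

A function on the interior vertices is a sequence of vectors $f_t\in\mathbb R^{\Gamma'}$ with $f_0=f_{L+1}=0$. Put $g_t=f_t/\phi(x_t)$. By (5), the Laplacian form satisfies
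$$\sum_{t=1}^L\langle f_t,B_tf_t\rangle-2\sum_{t=0}^L\omega_t\langle f_t,f_{t+1}\rangle\ \ge\ E-\delta\sum_{t=1}^L(C_{t-1}+C_t)\|g_t\|^2,$$
where $E=\sum_{t=0}^LC_t\|g_{t+1}-g_t\|^2$.

Reversing the chain if necessary, assume that $C_t$ is non-increasing. Since $\|g_t\|^2\le L\sum_{j<t}\|g_{j+1}-g_j\|^2$, we have $(C_{t-1}+C_t)\|g_t\|^2\le2LE$. The form is therefore at least $E/2$, and so is positive definite. Its translates under $\Gamma$ form an $L$-cell. ∎

### F. Formations with large symmetry groups

We now let the group grow, and allow graphs that are not symmetric, as the controller of [3] does. Involutions of $\Gamma$ are then unnecessary. The reason is that every orbit of an abelian group has affine involutions of its own.

**Theorem 5.** *For every $d\ge2$ and $\varepsilon>0$ there is an $N$ with the following property. If a target in $\mathbb R^d$ is invariant under a finite subgroup of $O(d)$, and each of its orbits has at least $N$ points, then it carries a super stable framework with at most*
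$$\big(\lfloor d/2\rfloor+\tfrac12+\varepsilon\big)n$$
*edges. The constant $\lfloor d/2\rfloor+\frac12$ cannot be lowered, even for free actions and frameworks that are merely rigid.*

*Proof.* Put $r=\lfloor d/2\rfloor$, and let $T\subset\mathbb C^r$ be the torus of vectors whose entries have modulus one.

*Reduction to the torus.* By Jordan's theorem [23], a finite subgroup of $O(d)$ has an abelian subgroup of index bounded in terms of $d$. This in turn has a subgroup of index at most $2^d$ that acts by rotations on at most $r$ orthogonal planes and trivially on their complement. The orbits of the last subgroup are large if $N$ is. Each is the bijective affine image of a finite subgroup of $T$. By Lemma 2, it suffices to prove the following claim.

*For each $\eta>0$, every sufficiently large finite subgroup $A\subset T$ carries a suspension of at least $(1-\eta)|A|$ points with at most $(r+\frac12)|A|$ edges.*

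Suppose the claim fails for a sequence of subgroups $A$ with $|A|\to\infty$. Pass to a subsequence that converges in the Hausdorff metric to a closed subgroup $K$. The Lie group $T/K$ has a neighbourhood of the identity containing no non-trivial subgroup, so eventually $A\subset K$. Thus $K$ is infinite and has no isolated points. Let $D\le2r$ be the dimension of its affine hull.

*Choice of generators.* Choose $g\in A\setminus\{1\}$ with $g\to1$. Along a subsequence, the direction of $g-1$ tends to a vector $v$. Choose $b_1^*,\dots,b_{D-1}^*\in K$ so that $v$ and the vectors $b_l^*-1$ are independent. For elements $b_l\in A$ tending to $b_l^*$, define
$$\Phi:\mathbb Z\times\mathbb Z^{D-1}\to A,\qquad\Phi(u,k)=g^ub_1^{k_1}\cdots b_{D-1}^{k_{D-1}}.$$

We can arrange that the length $R$ of a shortest non-zero vector of the lattice $\ker\Phi$ tends to infinity. Indeed, the order of $g$ tends to infinity. For $j\geq1$, an equation $b^j=b'$ has $j^r$ solutions in $T$. So, when the $b_l$ are chosen successively, avoiding all relations of a fixed length excludes boundedly many elements. On the other hand, the number of elements of $A$ in any neighbourhood of $b_l^*$ tends to infinity.

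*A periodic suspension.* Fix $L$. Lemma 3 applies in the affine hull of $K$ to the chain $x_t=g^t$, $|t|\le L$, with stays to $q_{t,l}=b_lg^{-t}$ for $|t|<L$. Let $\omega_t$ and $\omega_{t,l}$ be the resulting weights.

For $u\in(2L+1)\mathbb Z$ and $k\in\mathbb Z^{D-1}$, put $\epsilon=(-1)^{k_1+\dots+k_{D-1}}$ and
$$[u,k,t]=(u+\epsilon t,\,k),\qquad|t|\le L.$$
These chains partition $\mathbb Z^D$. Join $[u,k,t]$ to $[u,k,t+1]$ with weight $\omega_t$. For $|t|<L$, also join it to $[u,k+\epsilon e_l,t]$ with weight $\omega_{t,l}$, where $e_l$ is the $l$th unit vector. Since $\epsilon$ changes sign along this edge, the rule gives the same edge and weight from the other end. The maximum degree is $D+1$.

With $a=\Phi(u,k)$, we have
$$\Phi[u,k,t]=a\,x_t^{\,\epsilon},\qquad\Phi[u,k+\epsilon e_l,t]=a\,q_{t,l}^{\,\epsilon}.$$
On $T$, the map $z\mapsto az^\epsilon$ agrees with one of the linear isometries $z\mapsto az$ and $z\mapsto a\bar z$. So every chain, with its stays, is sent to a congruent copy of the original.

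*Restriction to a fundamental domain.* Let $\Pi$ be the open Voronoi cell of $\ker\Phi$. It is convex, contains the open ball of radius $R/2$, and has volume $|\Phi(\mathbb Z^D)|$. The map $\Phi$ is injective on $\Pi\cap\mathbb Z^D$.

Put $\rho=4L+1+D$ and $\Pi'=(1-2\rho/R)\Pi$. By convexity, the open $\rho$-neighbourhood of $\Pi'$ lies in $\Pi$. Keep the chains that contain an integer point within distance $\sqrt D/2$ of $\Pi'$. These chains, and all neighbours of their vertices, lie in $\Pi$. The unit cubes centred at their points cover $\Pi'$, so they contain at least $\operatorname{vol}\Pi'$ points.

By the observation after Lemma 3, the images of their interior vertices are suspended. These make up a fraction at least
$$\frac{2L-1}{2L+1}\,(1-2\rho/R)^D$$
of $\Phi(\mathbb Z^D)$, and at most $\frac{D+1}2|\Phi(\mathbb Z^D)|$ edges are used. Repeat the construction in each coset of $\Phi(\mathbb Z^D)$ in $A$. Taking $L$ large and then letting $R\to\infty$ gives a contradiction. This proves the claim.

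*Sharpness.* Let $n>2r$ be even, and consider the points $(\zeta,\zeta^2,\dots,\zeta^r)$ with $\zeta^n=1$. If $d$ is odd, append the real coordinate $\zeta^{n/2}$. These points form one free orbit of a cyclic group, and they affinely span $\mathbb R^d$. A non-zero trigonometric polynomial of degree $r$ has at most $2r$ zeros, so any $2r+1$ of the points are affinely independent. For large $n$, Proposition 1 with $q=2r$ requires $(r+\frac12)n$ edges. ∎

In the plane and in space we obtain a rate. This is the distance-only counterpart of the bound $(1+1/|\Gamma|)n$ in [3].

**Corollary 2.** *Let $d\in\{2,3\}$. Every target on which $\Gamma$ acts freely carries a super stable framework with at most $(\frac32+C/|\Gamma|)n$ edges, where $C$ is an absolute constant. If $n\ge6$ and no three agents are collinear, every rigid framework on the target has at least $3n/2$ edges.*

*Proof.* By the classification of point groups, $\Gamma$ contains a rotation of order $k\ge|\Gamma|/24$. Its orbits are regular $k$-gons. If $k\ge7$, then omitting at most one vertex of each polygon leaves a planar set as in Corollary 1. So all but four vertices of each polygon are suspended by at most $3k/2$ edges. Lemma 2 adds at most $16n/k$ edges.

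If $k\le6$, then $|\Gamma|$ is bounded, and we apply Lemma 2 with $U=\emptyset$. The lower bound is Proposition 1 with $q=2$. ∎

## V. Concluding Remarks

Symmetry reduces the number of edges in formation control even when every interaction is a spring between two agents. The shifted set-points in (1) store a self-stress, and this stress does the work of the symmetry-forcing potential of [3]. It also turns every unwanted equilibrium into a saddle. For a fixed group and a symmetric graph, the saving is governed by the involutions. For large groups it approaches roughly half of Maxwell's count.

Several questions remain. For $d\ge4$ and a general group, we have proved the upper bound of Theorem 4 only for spread targets. The lower bound of Theorem 1 concerns symmetric graphs, and Corollary 2 shows that other graphs can do better; the optimum over all graphs for a general fixed group is not determined here. The error terms obtained by compactness and Ramsey arguments are not quantified, and we have not addressed convergence rates, sensing range or collision avoidance.

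## References

[1] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[2] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[3] D. Zelazo, S. Tanigawa, and B. Schulze, "Forced symmetric formation control," *IEEE Trans. Control Netw. Syst.*, vol. 12, 2025; arXiv:2403.02836.

[4] Z. Martinez and D. Zelazo, "Formation control via rotation symmetry constraints," arXiv:2510.00676.

[5] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595.

[6] J. Cruickshank, C. Király, B. Schulze, and S. Tanigawa, "On unique realisations of graphs under symmetry constraints," arXiv:2611.32559.

[7] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, 1982.

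[8] L. Lovász, "Steinitz representations of polyhedra and the Colin de Verdière number," *J. Combin. Theory Ser. B*, vol. 82, 2001.

[9] K. Bezdek and R. Connelly, "Stress matrices and M matrices," *Oberwolfach Rep.*, vol. 3, 2006.

[10] R. Connelly and A. Back, "Mathematics and tensegrity," *Amer. Scientist*, vol. 86, 1998.

[11] A. Y. Alfakih, "Graph connectivity and universal rigidity of bar frameworks," *Discrete Appl. Math.*, vol. 217, 2017.

[12] S. D. Kelly and A. Micheletti, "A class of minimal generically universally rigid frameworks," arXiv:1412.3436.

[13] R. Oba and S. Tanigawa, "Characterizing the universal rigidity of generic tensegrities," arXiv:2004.14718.

[14] B. Nabet and N. E. Leonard, "Tensegrity models and shape control of vehicle formations," arXiv:0902.3710.

[15] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

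[16] Z. Li, G. Leus, and R. T. Rajan, "Multicluster design and control of large-scale affine formations," arXiv:2603.27020.

[17] B. Schulze and W. Whiteley, "The orbit rigidity matrix of a symmetric framework," *Discrete Comput. Geom.*, vol. 46, 2011.

[18] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[19] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

[20] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[21] K. Clinch, A. Nixon, B. Schulze, and W. Whiteley, "Pairing symmetries for Euclidean and spherical frameworks," *Discrete Comput. Geom.*, vol. 64, 2020.

[22] R. Connelly, S. J. Gortler, and L. Theran, "Affine rigidity and conics at infinity," *Int. Math. Res. Not.*, 2018.

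[23] C. W. Curtis and I. Reiner, *Representation Theory of Finite Groups and Associative Algebras*. Interscience, 1962, §36.
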